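# The 4/3 Bound for the Traveling Salesman Problem When Edges of LP Value Below 11/18 Are Negligible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barta, Mastrolilli, Vercesi and Villa proved the 4/3-conjecture for the *fractional negligible* vertices of the subtour elimination polytope, whose worst-case costs are asymptotically carried by the edges of value 1. We show that the costs may be carried by all edges of value at least 11/18. More precisely, for every point $x$ of the polytope and every metric cost $c$, some tour costs at most
$$\tfrac43\,cx+8\sum_{e:\,x_e<11/18}c_ex_e .$$
The factor 4/3 is best possible. In particular, the 4/3 bound holds for all metric costs at every point whose non-zero entries are at least 11/18. The proof combines a cut criterion for the 4/3 bound with a random 2-edge-connected subgraph whose correlations on 4-edge cuts are controlled. The general conjecture remains open.

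**Keywords:** Traveling Salesman Problem, Linear Programming Relaxation, Integrality Gap

## 1 Introduction

Let $c$ be a non-negative metric cost on the complete graph $K_n=(V_n,E_n)$. The *Traveling Salesman Problem* asks for the minimum cost $\mathrm{TSP}(c)$ of a Hamiltonian tour. Its subtour elimination relaxation [2] minimizes $cx$ over the polytope $P^n_{\mathrm{SEP}}$ given by
$$
x(\delta(v))=2\quad(v\in V_n),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V_n),\qquad 0\le x\le1 ,
$$
where $\delta(S)$ is the set of edges leaving $S$. We write $\mathrm{SEP}(c)$ for the optimal value. The integrality gap of an instance and that of a point are
$$
\alpha(c):=\frac{\mathrm{TSP}(c)}{\mathrm{SEP}(c)},\qquad \mathrm{Gap}^+(x):=\max\Big\{\frac{\mathrm{TSP}(c)}{cx}\ \Big|\ c\text{ metric},\ cx>0\Big\}.
$$
The *4/3-conjecture* [3] states that $\alpha(c)\le4/3$ for every metric $c$. Wolsey [4] proved the bound $3/2$, and Karlin, Klein and Oveis Gharan [5] lowered it by a very small constant. The conjecture is known for several classes of half-integer points [6–8] and for solutions of small support [9].

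Our starting point is the Asymptotic Framework of Barta, Mastrolilli, Vercesi and Villa [1]. They prove $\mathrm{Gap}^+(x)\le4/3$ for *fractional negligible* vertices, for which near-worst costs can be chosen to vanish on all edges with $0<x_e<1$. Once these edges are contracted, a Chinese Postman Problem remains.

The closest result we know that allows costs on fractional edges of large value is due to Haddadan and Newman [10]. Improving on [11], they obtain the factor $17/12$ for points with entries in $\{0,2/3\}$, and they state the factor $4/3$ for these points as a conjecture. For their $\theta$-cyclic points, they also lower the factor on the edges of value 1 to $3/2-\theta/10$, while keeping $3/2$ on the other edges.

### Our contribution

Call an edge *heavy* if $x_e\ge11/18$, and *light* otherwise.

**A bound for every point.** For every $x\in P^n_{\mathrm{SEP}}$ and every metric $c$, we prove
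$$
\mathrm{TSP}(c)\le\frac43\,cx+8\sum_{e\text{ light}}c_ex_e. \tag{1}
$$
This strengthens the theorem of [1] in two ways. The value from which an edge may carry arbitrary cost drops from $1$ to $11/18$. Moreover, the other edges need not be free, since their cost enters linearly with an absolute constant. The threshold $1/2$ would already give the conjecture for all half-integer points.

**Classes satisfying the 4/3 bound.** Inequality (1) gives $\mathrm{Gap}^+(x)\le4/3$ for the *light negligible* points, which include all fractional negligible ones. We obtain the same bound whenever all non-zero entries of $x$ are at least $11/18$, or the heavy edges form a 3-edge-connected spanning subgraph.

Our proof shows that the tour exists. We do not claim a polynomial-time algorithm.

### Outline

Section 2 collects the results we use. Section 3 reduces the 4/3 bound to a condition on the cuts of a random subgraph, and Section 4 constructs this subgraph. Section 5 proves (1) and its consequences. Section 6 concludes.

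## 2 Background material

As in [1], graphs have *nodes*, and a *vertex* is an extreme point of $P^n_{\mathrm{SEP}}$. Graphs have at least two nodes and may have parallel edges, but no loops. A *walk* is a closed walk visiting every node. Under a metric cost, a walk can be shortcut to a tour that is no more expensive.

A *cut* is a set $\delta(S)$ with $\emptyset\ne S\subsetneq V$, and its *shores* are $S$ and $V\setminus S$. It is a *$k$-cut* if it has $k$ edges, and it is *proper* if both shores have at least two nodes. We write $d_H(S)$ for the number of edges of a subgraph $H$ in $\delta(S)$. An edge is *critical* if it lies in a 2-cut. The symmetric difference of two cuts is a cut or is empty.

### 2.1 Preliminaries on the Asymptotic Framework

For a non-integral $x\in P^n_{\mathrm{SEP}}$, a *1-path* is a maximal path of edges of value 1. Let $x_k$ be the point obtained by giving every 1-path exactly $k$ internal nodes.

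**Definition 2.1** (Fractional negligibility, from [1]). The point $x$ is *fractional negligible* if there are metric costs $c_k$, constant along each 1-path of $x_k$ and zero on its fractional edges, such that $c_kx_k=1$ and $\mathrm{Gap}^+(x_k)-\mathrm{TSP}(c_k)\to0$.

**Theorem 2.2** (Restated from [1, Theorem 3.3]). *The sequence $\mathrm{Gap}^+(x_k)$ converges, and its limit $\widehat{\mathrm{Gap}}(\hat x)$ is at least $\mathrm{Gap}^+(x)$.*

### 2.2 Preliminaries on parity and connectivity

An edge set is *even* if every node has even degree in it. It is an *$O$-join* if $O$ is its set of odd-degree nodes.

**Theorem 2.3** (Edmonds and Johnson [12]).

*(i) A vector $z\in[0,1]^E$ is a convex combination of incidence vectors of even sets if and only if $\sum_{e\in A}(1-z_e)+\sum_{e\in C\setminus A}z_e\ge1$ for every cut $C$ and every $A\subseteq C$ of odd size.*

*(ii) Let $|O|$ be even and $c,t\ge0$. If $t(\delta(S))\ge1$ whenever $|S\cap O|$ is odd, then some $O$-join costs at most $ct$.*

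**Theorem 2.4** (Lempel, Even and Cederbaum [13]). *Let $st$ be an edge of a connected graph without cut nodes. The nodes can be ordered from $s$ to $t$ so that every other node has an earlier and a later neighbor.*

**Theorem 2.5** (Mader [14]). *Let $w$ have degree at least 4 in a 2-edge-connected graph. There are two edges $wa,wb$ whose replacement by an edge $ab$ (or deletion, if $a=b$) preserves the maximum number of edge-disjoint paths between any two nodes other than $w$.*

**Theorem 2.6** (Jain [15]). *Let $c\ge0$, let $r(u,v)$ be non-negative integers, and let $z\in[0,1]^E$ satisfy $z(\delta(S))\ge r(u,v)$ whenever $S$ separates $u$ from $v$. Then some subgraph of cost at most $2cz$ contains $r(u,v)$ edge-disjoint paths between $u$ and $v$, for all $u,v$.*

## 3 A cut criterion for the 4/3 bound

We first describe the idea. The postman argument of [1] amounts to using each edge once with probability $2/3$ and twice with probability $1/3$. The edges used once form an even set, and the doubled edges serve only to connect it. We replace the doubled edges by two copies of a cheapest connecting set, as is done for cycle covers in [11].

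The saving comes from 3-cuts, in which the even set never misses two edges. This is the mechanism behind the removable pairings of Mömke and Svensson [16]; see also [17]. Here we apply it separately at each cost level of Kruskal's algorithm, which allows arbitrary costs.

### 3.1 Formalization

**Lemma 3.1.** *Every 2-edge-connected graph has a random even set $Z$ that contains each edge with probability $2/3$ and always contains exactly two edges of every 3-cut.*

*Proof.* For $z\equiv2/3$, every term in Theorem 2.3(i) is at least $1/3$. This settles the cuts with at least three edges. For a 2-cut, the sum is $1/3+2/3$. Hence $Z$ exists with the stated probabilities. It meets a 3-cut in 0 or 2 edges, and the expected number is 2. ∎

Given an order of the nodes, a *back edge* of $v$ is an edge from $v$ to an earlier node.

**Lemma 3.2.** *Let $r$ be a node of a 2-edge-connected graph. There are two orders of the nodes, both starting with $r$, such that:*

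*(i) every node $v\ne r$ has a back edge in both orders;*

*(ii) every node $v\ne r$ of degree 3 has at least two back edges in one of the orders.*

*Proof.* For each block $Q$, let $r_Q$ be its node nearest to $r$. Every $v\ne r$ belongs to $Q-r_Q$ for exactly one block $Q$. Use Theorem 2.4 to order $Q$ as $r_Q,v_1,\dots,v_k$, with $v_k$ adjacent to $r_Q$.

Sort the blocks by the distance from $r$ to $r_Q$. The first order is $r$ followed by the lists $v_1,\dots,v_k$ of the blocks. The second is $r$ followed by the lists $v_k,\dots,v_1$. In both, $r_Q$ precedes the list of $Q$, so (i) holds.

Each edge of $Q$ at $v_i$ is a back edge of $v_i$ in at least one order. As there are no bridges, a node has at least two edges in each of its blocks. A node of degree 3 therefore has all its edges in one block, and (ii) follows. ∎

**Theorem 3.3.** *Let $G=(V,E)$ be a graph, let $y\in\mathbb R^E_{\ge0}$, and let $H$ be a random 2-edge-connected spanning subgraph of $G$. Suppose that $\Pr[e\in H]\le2y_e$ for every edge $e$, and that every cut satisfies*
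$$
2y(\delta(S))\ \ge\ \mathbb E[d_H(S)]+2-\Pr[d_H(S)=3]. \tag{2}
$$
*Then, for every $c\ge0$, some walk in $G$ costs at most $\frac43cy$.*

*Proof.* Put $\mu_e:=\Pr[e\in H]$ and $\tau:=2y-\mu\ge0$. Condition (2) becomes
$$\tau(\delta(S))\ge2-\Pr[d_H(S)=3].$$
Draw $H$, and then draw $Z\subseteq E(H)$ by Lemma 3.1. Let $D\subseteq E$ be a cheapest set for which $(V,Z\cup D)$ is connected. Then $Z$ and two copies of $D$ form a walk, and $\mathbb E[c(Z)]=\frac23c\mu$. It suffices to prove $\mathbb E[c(D)]\le\frac13c\tau$, because the expected cost of the walk is then at most $\frac23c(\mu+\tau)=\frac43cy$.

For $\lambda\ge0$, let $E_\lambda:=\{e:c_e\le\lambda\}$, and let $\kappa_\lambda$ be the number of components of $(V,Z\cup E_\lambda)$. By Kruskal's algorithm, $D$ has exactly $\kappa_\lambda-1$ edges of cost above $\lambda$. Thus
$$
c(D)=\int_0^\infty(\kappa_\lambda-1)\,d\lambda. \tag{3}
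$$

Fix $\lambda$, and let $\mathcal P$ be the partition of $V$ into the components of $(V,E_\lambda)$. This partition is not random. If it has one part, then $\kappa_\lambda=1$. Otherwise, fix $H$ and shrink each part to a node. The resulting graph is 2-edge-connected, its node $S$ has degree $d_H(S)$, and the edges of $Z$ divide it into $\kappa_\lambda$ components. Take the two orders of Lemma 3.2 in this graph.

In either order, consider a component that does not contain $r$. Its first node has no back edge in $Z$. For a given node other than $r$, this event has probability at most $1/3$. By Lemma 3.1, it is impossible if the node has degree 3 and at least two back edges. Averaging over the two orders gives
$$
\mathbb E[\kappa_\lambda-1\mid H]\le\frac16\sum_{S\in\mathcal P}\big(2-\mathbf 1[d_H(S)=3]\big).
$$
Every edge between two parts costs more than $\lambda$, so
$$
\mathbb E[\kappa_\lambda-1]\le\frac16\sum_{S\in\mathcal P}\tau(\delta(S))\le\frac13\,\tau(E\setminus E_\lambda).
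$$
Integrating and using (3), we obtain $\mathbb E[c(D)]\le\frac13c\tau$. ∎

For $d_H(S)=2,3,4$, the right-hand side of (2) equals $4,4,6$. The subtour constraints thus pay for cuts with two or three edges. The main task is to choose $H$ so that it often loses an edge of each 4-cut.

## 4 Random removable sets

Boyd and Legault [18] showed that one can delete each edge of a cubic 3-edge-connected graph with probability $1/5$ while keeping the graph 2-edge-connected. Legault [19] raised this probability to $2/9$. We follow the induction of [18], which glues along 3-cuts and otherwise reduces at a random edge, with a simpler lifting rule. The new point is the control of correlations inside 4-cuts.

### 4.1 Cubic graphs

For a random edge set $M$, write $q(A):=\Pr[\,|M\cap A|=2\,]$. Set
$$
\beta_0=\beta_1=0,\qquad\beta_2=\tfrac1{15},\qquad\beta_3=\tfrac18,\qquad\beta_4=\tfrac{11}{45}.
$$

**Definition 4.1** (Balanced set). A random edge set $M$ of a cubic 3-edge-connected graph $G$ is *balanced* if:

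- (a) $G-M$ is always 2-edge-connected;
- (b) $\Pr[e\in M]=1/5$ for every edge $e$;
- (c) $q(A)\le\beta_{|A|}$ for every subset $A$ of a 4-cut;
- (d) $q(A)\ge1/15$ for every three-element subset $A$ of a 4-cut.

By (a), $M$ has at most one edge in a 3-cut and at most two in a 4-cut. In particular, $M$ is a matching. Property (d) serves only to carry (c) through the next lemma.

**Lemma 4.2.** *Let $\delta(U)$ be a proper 3-cut of a cubic 3-edge-connected graph $G$. Let $G_1$ and $G_2$ arise by shrinking $V\setminus U$ and $U$, respectively, to a node. If $G_1$ and $G_2$ have balanced sets, then so does $G$.*

*Proof.* Let $M_1,M_2$ be these sets. For both of them, the intersection with $\delta(U)$ equals each single edge with probability $1/5$ and is empty with probability $2/5$. Draw this common intersection first. Conditionally on it, draw $M_1$ and $M_2$ independently, and put $M:=M_1\cup M_2$. Property (b) is clear.

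Given a cut $\delta(S)$, consider
$$
X_1=S\cap U,\quad X_2=S\setminus U,\quad X_3=U\setminus S,\quad X_4=V\setminus(S\cup U).
$$
If one of these sets is empty, then $\delta(S)$ is a cut of $G_1$ or $G_2$, and the required properties are inherited. Assume that none is empty. Each $\delta(X_i)$ is then a cut of $G_1$ or $G_2$.

*Property (a).* In $H=G-M$ we have $d_H(X_i)\ge2$ and
$$\textstyle\sum_i d_H(X_i)\le2d_H(S)+2d_H(U).$$
If $d_H(S)\le1$, then all $d_H(X_i)$ equal 2 and $d_H(U)=3$. This is impossible, since $d_H(U)\equiv d_H(X_1)+d_H(X_3)\pmod 2$.

*Properties (c) and (d).* Let $\delta(S)$ be a 4-cut. The sums $d_G(X_1)+d_G(X_3)$ and $d_G(X_2)+d_G(X_4)$ are odd, hence at least 7. Their total is $2|\delta(S)\cup\delta(U)|\le14$. So both equal 7, and the two cuts are disjoint.

Also $d_G(X_1)\equiv d_G(X_2)\pmod2$. After complementing $S$ if necessary, we have $d_G(X_1)=d_G(X_2)=3$. The edges between the four sets are then:

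- one edge $k$ between $X_1$ and $X_2$;
- two edges $g_1,g_2$ between $X_1$ and $X_3$;
- two edges $h_1,h_2$ between $X_2$ and $X_4$;
- two edges $k_1,k_2$ between $X_3$ and $X_4$.

The sets $\{k,g_1,g_2\}$, $\{k,h_1,h_2\}$ and $\{k,k_1,k_2\}$ are 3-cuts, so $M$ has at most one edge in each. In particular, $q(\{g_1,g_2\})=q(\{h_1,h_2\})=0$. The sets $\{g_1,g_2,k_1,k_2\}$ and $\{h_1,h_2,k_1,k_2\}$ are 4-cuts of $G_1$ and $G_2$, respectively.

Take non-empty sets $A\subseteq\{g_1,g_2\}$ and $B\subseteq\{h_1,h_2\}$, and put
$$a_i:=15\,q(A\cup\{k_i\}),\qquad b_i:=15\,q(B\cup\{k_i\}).$$
Given $k_i\in M$, the set $M$ meets $A$ with probability $a_i/3$. Given $M\cap\delta(U)=\emptyset$, it does so with probability $(3|A|-a_1-a_2)/6$. Given $k\in M$, it avoids $A$. The same holds for $B$, so conditional independence yields
$$
90\,q(A\cup B)=2(a_1b_1+a_2b_2)+(3|A|-a_1-a_2)(3|B|-b_1-b_2). \tag{4}
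$$

Let $|A|=1$. By (c) and (d) in $G_1$, we have $a_i\le1$ and $a_1+a_2=15\,q(A\cup\{k_1,k_2\})\ge1$. Thus $(a_1,a_2)$ lies in the triangle with corners $(1,0)$, $(0,1)$, $(1,1)$. The right-hand side of (4) is affine in $(a_1,a_2)$, and its values at the corners are
$$
6|B|-2b_2,\qquad6|B|-2b_1,\qquad3|B|+b_1+b_2 .
$$

If $|B|=1$, then $0\le b_i\le1$. The three values are at most 6, so $q(A\cup B)\le1/15$.

If $|B|=2$, then $1\le b_i\le15/8$. The three values lie in $[8,10]$, so $4/45\le q(A\cup B)\le1/9$. This gives (c) and (d) for these triples, and the triples with $|A|=2$ are symmetric.

Finally, $q(\delta(S))=q(\{g_1,h_1,h_2\})+q(\{g_2,h_1,h_2\})\le2/9<\beta_4$. ∎

**Lemma 4.3.** *Let $G$ be a cubic 3-edge-connected graph with at least six nodes and no proper 3-cut. If all smaller cubic 3-edge-connected graphs have balanced sets, then so does $G$.*

*Proof.* The graph $G$ is simple and has no triangle. For an edge $e=uv$, form $G_e$ by deleting $e$ and suppressing $u$ and $v$. That is, each of the two nodes is replaced, together with its two remaining edges, by one *new* edge.

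The graph $G_e$ is cubic, so a cut of $G_e$ with at most two edges would be proper. Placing each of $u,v$ on the side of one of its two other neighbors would give a proper cut of $G$ with at most three edges. Hence $G_e$ is 3-edge-connected.

Take a balanced set of $G_e$, remove the new edges from it, and add $e$. Call the result $M_e$. It contains no edge adjacent to $e$. Define $M:=M_e$ for a uniformly random edge $e$.

The graph $G-M_e$ is a subdivision of a 2-edge-connected spanning subgraph of $G_e$, which proves (a). A fixed edge $g$ lies in $M_e$ with probability 1 if $e=g$, with probability 0 for the four edges $e$ adjacent to $g$, and with probability $1/5$ otherwise. This proves (b).

Let $C=\delta(S)$ be a 4-cut, let $A\subseteq C$, and write $q_e:=\Pr[\,|M_e\cap A|=2\,]$. We use three facts.

1. If $e\in C\setminus A$, then $q_e=0$.
2. If $e\in A$ and exactly $j$ other edges of $A$ are not adjacent to $e$, then $q_e=j/5$.
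3. If $e\notin C$ and exactly $j$ edges of $A$ are not adjacent to $e$, then $q_e\le\beta_j$. If $j=3$, then also $q_e\ge1/15$.

Facts 1 and 2 hold because $e\in M_e$ and $|M_e\cap C|\le2$. For Fact 3, assume $j\ge1$. The set $S\setminus\{u,v\}$ defines a cut of $G_e$ containing those $j$ edges. A new edge lies in this cut exactly when one, but not both, of the edges it replaces lies in $C$. The cut therefore has even size at most 4. So it is a 4-cut, and (c) and (d) apply in $G_e$.

Call $e$ *near* if it lies in $C$ or is adjacent to an edge of $A$. For every other edge, $q_e$ satisfies the desired bounds by Fact 3. It remains to check them for the average of $q_e$ over the near edges.

*Case 1: $|A|=2$.* If the two edges are adjacent, then $q(A)=0$. Otherwise, each contributes $1/5$. There are at least four other near edges, and they all contribute 0. The average is at most $\frac{2/5}{6}=\frac1{15}$.

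*Case 2: $|A|\ge3$ and $C$ is a matching.* Let $n_i$ be the number of edges adjacent to exactly $i$ edges of $A$, for $i=1,2$. Then $n_1+2n_2=4|A|$, and there are $N=4+n_1+n_2$ near edges. Let $\Sigma$ be the sum of their contributions.

If $|A|=3$, then $n_1\le12$ and $N=10+n_1/2\le16$. Therefore
$$
\frac N{15}\le\frac65\le\Sigma\le\frac65+\frac{n_1}{15}\le\frac54+\frac{n_1}{16}=\frac N8 .
$$
If $|A|=4$, then $n_2=8-n_1/2$ and $N=12+n_1/2$. Therefore
$$
\Sigma\le\frac{12}5+\frac{n_1}8+\frac{n_2}{15}=\frac{44}{15}+\frac{11n_1}{120}\le\frac{11}{45}N .
$$

*Case 3: $|A|\ge3$ and $C$ is not a matching.* Some node $w$ meets at least two edges of $C$. Moving $w$ to the other shore gives a cut with at most three edges, which cannot be proper. Hence $C=\delta(\{w,w'\})$ for an edge $ww'$. Write $C=\{g_1,g_2,h_1,h_2\}$, with $g_1,g_2$ at $w$ and $h_1,h_2$ at $w'$. Their four other ends are distinct, since $G$ is simple and has no triangle.

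If $|A|=3$, we may assume $A=\{g_1,h_1,h_2\}$. These three edges contribute $\frac25+\frac15+\frac15=\frac45$. The four edges adjacent to $g_1$ contribute 0, because $M_e$ then avoids $g_1$ and has at most one of $h_1,h_2$. There are at most four further near edges, each contributing at most $1/15$. The average thus lies between $\frac{4/5}{11}>\frac1{15}$ and $\frac{4/5}{7}<\frac18$.

If $|A|=4$, each edge of $C$ contributes $2/5$, and $ww'$ contributes 0. The four other ends have two more edges each, so there are at least four further near edges. Each contributes at most $1/8$. The average is at most $\frac{8/5+4/8}{9}=\frac7{30}<\beta_4$. ∎

**Theorem 4.4.** *Every cubic 3-edge-connected graph has a balanced set.*

*Proof.* We use induction on the number of nodes. With two nodes, the graph consists of three parallel edges. Take each single edge with probability $1/5$ and the empty set with probability $2/5$.

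With four nodes, the graph is $K_4$. Take each of the three perfect matchings with probability $1/15$ and each of the six single edges with probability $2/15$. Properties (a) and (b) hold. Every 4-cut is a union of two perfect matchings, and $q(A)$ is $1/15$ times the number of perfect matchings contained in $A$. This gives (c) and (d).

For larger graphs, apply Lemma 4.2 if there is a proper 3-cut, and Lemma 4.3 otherwise. ∎

### 4.2 General graphs

**Lemma 4.5.** *Every 2-edge-connected graph $\Gamma$ has a random set $M$ of non-critical edges such that:*

*(i) $\Gamma-M$ is always 2-edge-connected;*

*(ii) each non-critical edge lies in $M$ with probability $1/5$;*

*(iii) if a 4-cut $C$ has exactly $m$ non-critical edges, then $\Pr[M\cap C=\emptyset]\le1-m/5+\beta_m$.*

*Proof.* If all edges are critical, take $M=\emptyset$. Otherwise, call two edges equivalent if they are equal or form a cut. Taking symmetric differences shows that this is an equivalence relation. Choose a representative of each class, contract all other edges, and discard loops. The cuts of the resulting graph $\Gamma^*$ are the cuts of $\Gamma$ that consist of representatives. They all have at least three edges.

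For a cut $C$ of $\Gamma$, let $C^*$ consist of the representatives of the classes that meet $C$ in an odd number of edges. This set arises from $C$ by symmetric differences with 2-cuts, so it is empty or a cut of $\Gamma^*$. It has the same non-critical edges as $C$, and $|C|-|C^*|$ is even and non-negative. In particular, $\Gamma^*$ contains every non-critical edge and is 3-edge-connected.

Next we make $\Gamma^*$ cubic. While some node $w$ has degree at least 4, take the edges $wa,wb$ of Theorem 2.5, move their ends from $w$ to a new node $w'$, and add the edge $ww'$.

This step preserves 3-edge-connectivity. A cut that does not separate $w$ from $w'$ is an old cut. A cut that separates two nodes outside $\{w,w'\}$ has at least three edges by Theorem 2.5. The only other cuts are $\delta(w)$ and $\delta(w')$. We end with a cubic 3-edge-connected graph in which every cut of $\Gamma^*$ is still a cut.

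Take a balanced set of this graph, and let $M$ consist of its elements that are non-critical edges of $\Gamma$. Then (ii) holds. Let $C$ be a cut of $\Gamma$, and let $A$ be its set of non-critical edges. If $A=\emptyset$, there is nothing to prove for $C$. Otherwise $C^*$ is a cut, and $|C\setminus M|\ge|C^*\setminus M|\ge2$. This gives (i).

If moreover $|C|=4$, then $C^*$ is a 4-cut containing $A$. Since $|M\cap A|\le2$,
$$
\Pr[M\cap C=\emptyset]=1-\mathbb E|M\cap A|+q(A)\le1-\frac m5+\beta_m .
$$
This gives (iii). ∎

## 5 Light negligibility

We now apply the two previous sections to the heavy edges. These need not form a suitable graph by themselves, so we first add some light edges to them.

### 5.1 The main inequality

The degree constraints play no role here. For a graph $G=(V,E)$, call $x\in[0,1]^E$ *cut-feasible* if $x(\delta(S))\ge2$ for every cut.

**Definition 5.1** (Weak cut, exposed edge). A cut is *weak* if it has at most one heavy edge, or if it has exactly two heavy edges and one of them has value below $3/4$. A light edge is *exposed* if it lies in a weak cut. We denote the set of exposed edges by $L$.

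**Lemma 5.2.** *Let $x$ be cut-feasible and $c\ge0$. There is a set $F$ of parallel copies of exposed edges, with $c(F)\le8\sum_{e\in L}c_ex_e$, such that:*

*(i) the spanning graph $\Gamma$ formed by $F$ and the heavy edges is 2-edge-connected;*

*(ii) every heavy edge that is critical in $\Gamma$ has value at least $3/4$.*

*Proof.* Consider the graph consisting of the heavy edges, at cost 0, and four copies of each $e\in L$, at cost $c_e$ each. Let $z$ be 1 on the heavy edges and $x_e$ on each copy of $e$. Set $r(u,v)=3$ if a heavy edge of value below $3/4$ joins $u$ and $v$, and $r(u,v)=2$ otherwise.

In a cut that is not weak, the heavy edges alone meet the requirement. In a weak cut, all light edges are exposed. Let $f$ be their total $x$-value. If the cut has at most one heavy edge, then $f\ge1$, and its $z$-value is at least 4. If it has two, then $f>2-1-3/4=1/4$, and its $z$-value is $2+4f>3$.

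So Theorem 2.6 applies. Let $F$ be the set of copies in the subgraph it provides. The cost bound and (i) follow. The ends of a heavy edge of value below $3/4$ are joined by three edge-disjoint paths in $\Gamma$, which gives (ii). ∎

We can now prove the main result.

**Theorem 5.3.** *Let $x$ be cut-feasible in $G$, and let $c\ge0$. Then $G$ has a walk of cost at most*
$$
\frac43\,cx+8\sum_{e\in L}c_ex_e ,
$$
*where $L\subseteq\{e:x_e<11/18\}$ is the set of exposed edges.*

*Proof.* Take $F$ and $\Gamma$ from Lemma 5.2, and add the elements of $F$ to $G$ as new parallel edges. Define $y:=x$ on $E$ and $y:=3/4$ on $F$. Every edge of $\Gamma$ has $y_e\ge11/18$, and every critical edge of $\Gamma$ has $y_e\ge3/4$.

Let $H:=\Gamma-M$, with $M$ from Lemma 4.5. Since $2y_e>1$ on $\Gamma$, we have $\Pr[e\in H]\le2y_e$ for all edges. We verify (2) for a set $S$ according to the size of its cut $C$ in $\Gamma$.

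*At most three edges.* Here $d_H(S)\in\{2,3\}$, so the right-hand side of (2) is 4. The left-hand side is at least $2x(\delta(S))\ge4$.

*At least five edges.* Every $e\in C$ satisfies
$$
2y_e-\Pr[e\in H]\ge\min\Big\{\frac{11}9-\frac45,\ \frac32-1\Big\}=\frac{19}{45}>\frac25 .
$$
Summing over $C$ gives $2y(C)\ge\mathbb E[d_H(S)]+2$.

*Four edges.* The right-hand side of (2) is $4+2\Pr[M\cap C=\emptyset]$. If $C$ has $m$ non-critical edges, then
$$y(C)\ge\frac{11}{18}m+\frac34(4-m)=3-\frac{5m}{36}.$$
It therefore suffices that $\Pr[M\cap C=\emptyset]\le1-5m/36$. This follows from Lemma 4.5(iii) and Table 1.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $1-m/5+\beta_m$ | $1$ | $4/5$ | $2/3$ | $21/40$ | $4/9$ |
| $1-5m/36$ | $1$ | $31/36$ | $13/18$ | $7/12$ | $4/9$ |

**Table 1.** The bound of Lemma 4.5 and the bound needed. The last column determines the threshold $11/18$.

Theorem 3.3 now gives a walk of cost at most $\frac43cy=\frac43cx+c(F)$. Replacing each copy in $F$ by its original edge completes the proof. ∎

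### 5.2 Consequences for the integrality gap

**Corollary 5.4.** *Let $x\in P^n_{\mathrm{SEP}}$.*

*(i) Inequality (1) holds for every metric $c$. In particular, if $x$ is optimal for $c$ and the light edges carry a fraction $\varepsilon$ of $cx$, then $\alpha(c)\le4/3+8\varepsilon$.*

*(ii) If all non-zero entries of $x$ are at least $11/18$, or if the heavy edges form a 3-edge-connected spanning subgraph, then $\mathrm{Gap}^+(x)\le4/3$.*

*Proof.* Apply Theorem 5.3 to the support graph of $x$ and shortcut the walk. Under either assumption of (ii), no edge of the support is exposed. ∎

Part (ii) includes the points with entries in $\{0,2/3\}$, which are the subject of [10, Conjecture 4]. The factor $4/3$ in (1) cannot be lowered: the families of [1, Section 5] approach it with costs that vanish on all fractional edges.

**Definition 5.5** (Light negligibility). A non-integral point $x\in P^n_{\mathrm{SEP}}$ is *light negligible* if there are metric costs $c_k$ with $c_kx_k=1$ such that
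$$
\mathrm{Gap}^+(x_k)-\mathrm{TSP}(c_k)\to0\qquad\text{and}\qquad\sum_{e\text{ light in }x_k}c_k(e)\,x_k(e)\to0 .
$$

**Theorem 5.6.** *Every light negligible point, and in particular every fractional negligible vertex, satisfies $\mathrm{Gap}^+(x)\le\widehat{\mathrm{Gap}}(\hat x)\le4/3$.*

*Proof.* The costs in Definition 2.1 satisfy Definition 5.5. For a light negligible point, inequality (1) applied to $x_k$ and $c_k$ gives $\mathrm{Gap}^+(x_k)\le4/3+o(1)$. The claim follows from Theorem 2.2. ∎

**Remark 5.7.** On $P^n_{\mathrm{SEP}}$, the new class is strictly larger. For example, the point with value $2/3$ on the edges of the Petersen graph is light negligible. It is not fractional negligible, because its whole support is fractional. This point is not a vertex, and we do not decide whether the two notions differ on vertices. Inequality (1) applies to every vertex and every metric cost, and it requires no knowledge of the worst-case costs.

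The coefficient 8 is not optimized. If all fractional edges are charged, a short variant of Wolsey's analysis [4] gives a complementary bound with a small coefficient.

**Proposition 5.8.** *For every $x\in P^n_{\mathrm{SEP}}$ and every metric $c$,*
$$\mathrm{TSP}(c)\le\frac43\,cx+\frac23\sum_ec_ex_e(1-x_e).$$

*Proof.* By Held and Karp [20], $x$ is a convex combination of 1-trees. So there is a random connected spanning subgraph $T$ with $\Pr[e\in T]=x_e$. Put $t_e=1/3$ for $e\in T$, and $t_e=\frac23x_e$ otherwise.

Suppose that $d_T(S)$ is odd. If $d_T(S)\ge3$, then $t(\delta(S))\ge1$. If $d_T(S)=1$, the other edges of the cut have $x$-value at least 1, and again $t(\delta(S))\ge1$. By Theorem 2.3(ii), a join of cost at most $ct$ completes $T$ to a walk. The expectation of $c(T)+ct$ is the stated bound. ∎

In the proof of Theorem 5.3, it is the 4-cuts that fix the threshold. This suggests the following question.

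**Question 1.** Does (1) remain true, with some absolute constant in place of 8, if only the edges with $x_e<1/2$ are called light?

## 6 Conclusion

We have shown that every edge of value at least $11/18$ can be rounded at the conjectured rate $4/3$, at every point of the subtour elimination polytope, while the other edges are rounded at a constant rate. The theorem of [1] on fractional negligible vertices is the case in which only the edges of value 1 carry cost.

The result does not improve the worst-case bound on the integrality gap, because the light edges may carry all of the cost. A positive answer to Question 1 would prove the 4/3-conjecture for all half-integer points.
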